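# The Worst-Case Cost of One Update in the Long-Step Barrier Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** After the barrier parameter is multiplied by $1-\theta$, the long-step logarithmic barrier method for convex quadratic programming in $n$ variables recenters in $O(1+B)$ Newton steps with exact linesearch, where $B=\theta^2n/(1-\theta)$. Whenever $n$ and $B$ exceed an absolute constant, we show that there is a linear program on which this method, started exactly on the central path, needs $\Omega(\min\{B/\ln^{24}B,\,2^{n/16}\})$ steps. Thus for $B\le 2^{n/16}$ the known bound is sharp in $n$ and $\theta$ jointly, up to a power of $\ln B$. An exponential cutoff is unavoidable: for $B\ge2$ the number of steps is $O(n^32^n\ln^2B)$ for linear programs and $O(n^24^n\sqrt B\ln B)$ for convex quadratic programs.

**Key Words.** Logarithmic barrier function, Long-step method, Exact linesearch, Lower bound, Klee–Minty cube.

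## 1. Introduction

A long-step barrier method multiplies the barrier parameter by $1-\theta$ and then searches along Newton directions until it is again close to the central path. Gonzaga [7] and Den Hertog *et al.* [5] analysed such methods for linear programming (LP). Anstreicher *et al.* [3] treated convex quadratic programming (QP), and proved that one update costs at most

$$\frac{11\theta}{1-\theta}\,(\theta n+3\sqrt n)+\frac{11}{3} \tag{1}$$

inner iterations. Put

$$\kappa=\frac1{1-\theta},\qquad B=\frac{\theta^2n}{1-\theta}.$$

For $B\ge1$ the bound (1) has order $B$, and for $\theta\ge\frac12$ it has order $n\kappa$.

The factor $\kappa$ looks like an artifact of the proof. A small-step method achieves the same reduction in $O(1+\sqrt n\ln\kappa)$ steps [3, Section 6.3]. Boyd and Vandenberghe [4, Chapter 11] also derive a bound that grows linearly in $\kappa$, but observe that iteration counts in practice are insensitive to large $\kappa$.

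Many lower bounds for interior-point methods come from the shape of the central path. Deza *et al.* [6] bend the path along a Klee–Minty cube by repeating redundant constraints. Allamigeon *et al.* [1] construct paths with exponentially many turns. These bounds apply to small-step methods as well, so for one update they cannot exceed $O(1+\sqrt n\ln\kappa)$. Todd and Ye [13] obtain $\Omega(n^{1/3})$ iterations for a class of long-step primal–dual methods.

The closest precedents for our construction concern iterates near the boundary. Powell [12] shows that Karmarkar's algorithm can take a number of steps proportional to the number of sides of a polygon. Megiddo and Shub [11] show that affine scaling trajectories started very near the boundary can pass all vertices of a Klee–Minty cube. Neither result addresses the dependence of (1) on $\theta$.

We prove that this dependence is real. If $n$ and $B$ are sufficiently large, there is an LP on which the algorithm of [3], started at an exact center, takes

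$$\Omega\bigl(\min\{B/\ln^{24}B,\ 2^{n/16}\}\bigr)$$

inner iterations after one update (Theorem 1). That theorem does not bound the length of the data. A variant with $\kappa=2^n$ has data of polynomial length and a nearly centered start (Theorem 2). Both results use the exact linesearch prescribed in [3].

We also show where (1) stops being sharp. For $B\ge2$ an update costs $O(n^32^n\ln^2B)$ iterations for LP and $O(n^24^n\sqrt B\ln B)$ for QP (Theorem 3). For LP the worst case is therefore $\min\{B,2^{\Theta(n)}\}$, up to powers of $\ln B$. An iteration bound of the form $2^n\operatorname{poly}(n)$ is known for a different, specially designed interior-point method [2].

Section 2 describes the inner iterations by equations. Section 3 supplies a long edge path, and Section 4 builds an LP whose Newton iterates follow it. Sections 5 and 6 contain the lower and upper bounds, and Section 7 discusses their scope.

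NOTATION. We write $e$ for the all-one vector and $X=\operatorname{diag}(x)$. Norms without a subscript are Euclidean. Gradients are regarded as linear forms on the directions of the feasible affine space. All constants implied by $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 2. Properties of the Inner Iterations

Consider

$$\text{(QP)}\qquad \min\{\,q(x)=c^Tx+\tfrac12x^TQx:\ Ax=b,\ x\ge0\,\},\qquad x\in\mathbb R^n,$$

with $Q$ symmetric positive semidefinite and optimal value $q^*$. As in [3], $A$ has full row rank, and the feasible set is bounded and contains a positive point. The center $x(\mu)$ is the feasible minimizer of

$$f(x,\mu)=q(x)/\mu-\sum_j\ln x_j .$$

Write the Newton direction on $Ax=b$ as $Xp$, and let

$$\lambda(x,\mu)=\bigl(p^T(I+XQX/\mu)p\bigr)^{1/2}.$$

This is the measure $\|p\|_H$ of [3].

A *run* starts at a point $x^0$ with $\lambda(x^0,\mu_0)<\frac12$ and sets $\mu=(1-\theta)\mu_0$. While $\lambda(x,\mu)\ge\frac12$, it replaces $x$ by the minimizer of $f(\cdot,\mu)$ on the feasible part of the ray $x+\alpha Xp$, $\alpha>0$. Each replacement is an inner iteration. By scaling $q$ we normalize $\mu=1$ and $\mu_0=\kappa$, and we write $f(x)=f(x,1)$.

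We use three facts from [3].

* **(F1)** If $\lambda(x,\mu)\le\frac12$, then $f(x,\mu)-f(x(\mu),\mu)\le\frac13$ and $q(x)-q^*\le3n\mu$ (Lemmas 4 and 5 and equation (5) there).
* **(F2)** An inner iteration decreases $f$ by at least $\lambda-\ln(1+\lambda)$ (Lemma 6 there). For $\lambda\ge\frac12$ this is at least $\max\{\lambda/6,1/11\}$.
* **(F3)** A run decreases $f$ by at most $\frac{\theta}{1-\theta}(\theta n+3\sqrt n)+\frac13$ in total (proof of Theorem 2 there).

If $B\ge1$, then $\theta\sqrt n\ge\frac12$, so the quantity in (F3) is at most $8B$.

**LEMMA 1.** *Let $\psi(t)=t-1-\ln t$. If $x,x'$ are positive feasible points and $x'$ minimizes $f$ on the line through them, then $f(x)-f(x')\ge\sum_j\psi(x_j/x_j')$.*

PROOF. We have $f(x)-f(x')=f(x)-f(x')-\nabla f(x')(x-x')$. The convex function $q$ contributes a nonnegative amount to the right-hand side, and the logarithms contribute the stated sum. □

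We shall describe an LP by an affine objective $q$ and a list of $n$ affine *slacks* $\ell(z)\ge0$ whose values determine $z$. Taking these values as the variables gives the standard form, and does not affect Newton's method.

For points $z^k$ with positive slacks $\ell_k=\ell(z^k)$, and numbers $\alpha_k>0$, define

$$\sigma_k(\ell)=\frac1{\ell_k}-\frac{\ell_{k+1}-\ell_k}{\alpha_k\ell_k^2},\qquad 
\pi_k(\ell)=\Bigl(1-\frac{\ell_{k-1}}{\ell_k}\Bigr)\Bigl(\frac{\ell_{k+1}}{\ell_k}-1\Bigr).$$

We call $\sigma_k(\ell)$ the multiplier of $\ell$.

**LEMMA 2.** *The Newton direction at $z^k$ is $(z^{k+1}-z^k)/\alpha_k$ if and only if*

$$\sum_\ell\sigma_k(\ell)\nabla\ell-\nabla q=0. \tag{2}$$

*If (2) holds, then $z^k$ minimizes $f$ on the line through $z^{k-1}$ and $z^k$ if and only if*

$$\sum_\ell\pi_k(\ell)=0. \tag{3}$$

PROOF. Equation (2) is the Newton system

$$\nabla f(z^k)=-\sum_\ell\frac{\ell_{k+1}-\ell_k}{\alpha_k\ell_k^2}\nabla\ell .$$

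Applying both sides to $z^k-z^{k-1}$ gives $\nabla f(z^k)(z^k-z^{k-1})=-\alpha_k^{-1}\sum_\ell\pi_k(\ell)$. Now use the convexity of $f$. □

## 3. A Long Edge Path

We interleave two copies of the Klee–Minty cube [9], in the form with unit objective increments due to Kitahara and Mizuno [8]. For an integer $d\ge2$ let

$$m=4d+1,\qquad V=2^{d+2},\qquad N=2^{d+1}-4 .$$

**LEMMA 3.** *There are an affine space $\mathcal U\subset\{u\in\mathbb R^m:e^Tu=V\}$, a vector $a\in\{0,-1\}^m$, and nonnegative integer points $v^0,\dots,v^{N+2}\in\mathcal U$ with the following properties. Here $Z_k=\{j:v^k_j=0\}$.*

*(i) $|Z_k|=2d$, and the $u_j$ with $j\in Z_k$ are coordinates on $\mathcal U$. In the representation $u=v^k+\sum_{j\in Z_k}u_j\eta^{kj}$ we have $\|\eta^{kj}\|_1\le m$ and $|a^T\eta^{kj}|=1$.*

*(ii) $Z_{k+1}$ arises from $Z_k$ by removing one index $r_k$ and inserting one index $i_{k+1}$. Moreover $v^{k+1}_{r_k}=v^k_{i_{k+1}}=1$ and $a^T(v^{k+1}-v^k)=-1$.*

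*(iii) $i_k$ differs from $r_k$, $r_{k+1}$ and $r_{k+2}$, whenever these are defined.*

PROOF. One cube has variables $\zeta_1,\dots,\zeta_d$, with $\zeta_0=0$. Its two slacks at level $l$ are

$$\zeta_l-\zeta_{l-1},\qquad 2^l-1-\zeta_l-\zeta_{l-1}.$$

For $\zeta_d=0,1,\dots,2^d-1$ define a point by $\zeta_{l-1}=\min\{\zeta_l,\,2^l-1-\zeta_l\}$. At each level one slack vanishes and the other is a positive odd integer. The vanishing slacks form a triangular coordinate system.

Raise the vanishing slack of level $l$ by one, keeping the other vanishing slacks at zero. Then $\zeta_l,\dots,\zeta_d$ change by $\pm1$. The other slack of level $l$ changes by $-1$, and the positive slack of each higher level by $\pm2$. The absolute changes of the slacks sum to at most $2d$.

When $\zeta_d$ increases by one along our sequence, there is exactly one level $l$ at which $\zeta_l$ passes between $2^{l-1}-1$ and $2^{l-1}$. Its slacks switch between $(0,1)$ and $(1,0)$, and every other level keeps its vanishing slack. Consecutive switches occur at different levels, since otherwise a point would recur.

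Now advance two cubes alternately. Let $u$ consist of their $4d$ slacks and one further coordinate that makes the sum equal to $V$. This coordinate is positive along the path, since the slacks of each cube sum to less than $2^{d+1}$. Let $-a^Tu$ be the sum of the two variables $\zeta_d=\sum_l(\zeta_l-\zeta_{l-1})$. Properties (i) and (ii) follow. For (iii), $r_k$ and $r_{k+2}$ belong to the cube not containing $i_k$, while $r_{k+1}$ belongs to the same cube as $i_k$ but to another level. □

By (i) and (ii), $\eta^{kr_k}=v^{k+1}-v^k$ and $\eta^{ki_k}=v^{k-1}-v^k$. Hence

$$a^T\eta^{kr_k}=-1,\qquad a^T\eta^{ki_k}=1. \tag{4}$$

## 4. The Example

A step of length $\alpha$ multiplies a slack with nonpositive multiplier by at least $1+\alpha$. The iterates therefore leave such a facet quickly, whereas the path of Lemma 3 stays on some facets for exponentially many steps. We overcome this by splitting each facet into two nearly coincident facets, between which the iterates alternate. One extra variable $\xi$ does this for all facets at once. A second variable $y$ connects the path to the old center.

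Let $\varepsilon$ be a sufficiently small absolute constant with $1/\varepsilon$ an integer. The implied constants in the estimates of the construction do not depend on $\varepsilon$. Take integers $d\ge1/\varepsilon$ and $w\ge0$, and put

$$M=\frac m\varepsilon,\qquad \nu=2d-2,\qquad h=\frac2\theta,\qquad G=\frac{\kappa w}{h+1}-\frac wh+2m\kappa,$$

$$R=\frac{G}{2\nu M^{22}},\qquad \tau=\frac{2M^{11}}G .$$

The first two terms of $G$ sum to $\kappa w\theta^2(1+\theta)/(4+2\theta)$. Consequently

$$G\ge \kappa w/h^2+2m\kappa . \tag{5}$$

We assume that

$$R\ge MV. \tag{6}$$

The variables are $z=(u,\xi,y)\in\mathcal U\times\mathbb R^2$. Let $u_0$ denote the constant $\frac12M^{-12}$, and let $\omega(z)=y+\tau a^Tu$. The LP minimizes $q=\Gamma\omega$ subject to nonnegativity of

* the *paired* slacks $u_j+Ry\pm\xi$, for $j=0,1,\dots,m$;
* the slack $y$;
* $w$ copies of $h+\omega$;
* three affine functions $\chi_1$, $\chi_2$ and $\chi_3=1-y/M$.

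The number $\Gamma$ and the functions $\chi_1,\chi_2$ are chosen in Section 5. There are $n=8d+8+w$ slacks, and they determine $z$. The feasible set is bounded, because $0\le y\le M$, $|\xi|\le u_0+RM$, $u\ge-RMe$ and $e^Tu=V$.

**Trial points.** At time $k\ge1$ call $u_j+Ry-(-1)^k\xi$ the *inner* slack of index $j$, and its partner the *outer* slack. Denote their values at $z^k$ by $g^k_j$ and $\bar g^k_j$. The roles alternate: the inner slack at time $k$ has the value $\bar g_j^{k+1}$ at time $k+1$.

Put $Z_k^0=Z_k\cup\{0\}$. The inner slacks $g_j$, $j\in Z^0_k$, together with $y$, are coordinates for $z$. Indeed,

$$(-1)^k\xi=u_0+Ry-g_0,\qquad u_j=g_j+u_0-g_0,\qquad \bar g_j=g_j+2(u_0+Ry-g_0). \tag{7}$$

For $k=1,\dots,N$ take parameters

$$\beta_k\in[1,2],\qquad t^k_j\in[0.9,1.1]\quad(j\in Z_k^0),\qquad t^k_y\in[0.9,1.1].$$

They range over a box $\mathcal K$. Set $\alpha_k=\beta_kM^5$.

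The indices $i_k,r_k,r_{k+1}$ are distinct members of $Z_k$. Call the remaining $\nu$ members of $Z_k^0$ *idle* at time $k$. They include $0$ and, for $k\ge2$, the index $i_{k-1}$, by Lemma 3(iii). Define $z^k$ by

$$g^k_j=t^k_j\cdot\begin{cases}M^{-11},&j=i_k,\\ \beta_k^{-1/2}M^{-8},&j=r_k,\\ g_j^{k+1}/\alpha_k,&j=r_{k+1},\\ M^{-12}/\alpha_k,&j\text{ idle},\end{cases}
\qquad y_k=t^k_y\cdot\begin{cases}1/G,&k\ne2,\\ y_3/\alpha_2,&k=2.\end{cases} \tag{8}$$

Define $z^{N+1}$ in the same way, with all its parameters equal to one and all indices of $Z^0_{N+1}$ except $i_{N+1},r_{N+1}$ regarded as idle.

Since $Ry_k=O(M^{-22})$, (7) gives the following estimates, uniformly on $\mathcal K$.

| index | $g_j^k$ | $\bar g_j^k$ |
|---|---|---|
| $i_k$ | $\Theta(M^{-11})$ | $g_j^k(1+O(\varepsilon))$ |
| $r_k$ | $\Theta(M^{-8})$ | $g_j^k(1+O(\varepsilon))$ |
| $r_{k+1}$ | $\Theta(M^{-13})$ | $M^{-12}(1+O(\varepsilon))$ |
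| idle | $\Theta(M^{-17})$ | $M^{-12}(1+O(\varepsilon))$ |

In particular $\|u^k-v^k\|_1=O(m^2M^{-8})$. For $j\notin Z_k^0$ both paired slacks are therefore $v_j^k+O(\varepsilon)\ge\frac12$. Each paired slack changes by $O(m)$ from $z^k$ to $z^{k+1}$. By (6), the values $\omega_k=\omega(z^k)$ satisfy

$$\omega_k=O(M^{-12}),\qquad \omega_{k+1}-\omega_k=O(\tau)\qquad(k\ge1). \tag{9}$$

**Starting rules.** A *starting rule* assigns to each point of $\mathcal K$, continuously, a point $z^0$ and data $\Gamma,\chi_1,\chi_2$ such that:

* **(S1)** $y_0=1+O(\varepsilon)$, and all paired slacks at $z^0$ equal $R(1+O(\varepsilon))$.
* **(S2)** $\Gamma-w/h=G(1+O(\varepsilon))$.
* **(S3)** The coefficients of $u,\xi,y$ in $\chi_1,\chi_2$ are $O(1)$, and the values of $\chi_1,\chi_2$ at $z^0,\dots,z^{N+1}$ lie in $[\frac12,3]$.
* **(S4)** The Newton direction of $f$ at $z^0$ is a positive multiple of $z^1-z^0$.

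Condition (S1) implies $\omega_0=1+O(\varepsilon)$. Thus all the points $z^0,\dots,z^{N+1}$ are strictly feasible. The next lemma shows that one of the trial sequences is an actual sequence of iterates.

**LEMMA 4.** *For every starting rule there is a point of $\mathcal K$ at which Newton's method with exact linesearch, started at $z^0$, generates $z^1,\dots,z^N$. Moreover $\lambda(z^k,1)>\frac12$ for $k=0,\dots,N$.*

PROOF. We use the Poincaré–Miranda theorem [10]: a continuous map from a box in $\mathbb R^D$ to $\mathbb R^D$ has a zero if, for each $i$, its $i$th component is positive on one of the two faces perpendicular to the $i$th axis and negative on the other.

For $k=1,\dots,N$ let $E_j$, $j\in Z_k^0$, and $E_y$ be the components of the left-hand side of (2) in the coordinates (7). We pair $E_j$ with $t_j^k$, $E_y$ with $t_y^k$, and the left-hand side of (3) with $\beta_k$. All these functions are continuous on $\mathcal K$. It remains to check the signs.

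*Step 1: the form of the Newton equations.* Fix $k$, and write $\sigma_j,\bar\sigma_j,\sigma_y$ for the multipliers of the inner slack, the outer slack and $y$. Call the $\chi_i$ and the paired slacks with $j\notin Z_k^0$ *far*. Their multipliers are $O(1)$.

By (9), $\sigma_k(h+\omega)=1/h+O(M^{-12}/h^2)$. Hence, by (5) and (S2),

$$G':=\Gamma-w\sigma_k(h+\omega)=G(1+O(\varepsilon)),\qquad G'\tau=2M^{11}(1+O(\varepsilon)).$$

Differentiating with the help of (7) and Lemma 3(i), we obtain

$$\begin{aligned}
E_j&=\sigma_j+\bar\sigma_j-G'\tau\,a^T\eta^{kj}+O(m)\qquad(j\in Z_k),\\
E_0&=\sigma_0-\bar\sigma_0-2\sum_{j\in Z_k}\bar\sigma_j+O(mM^{11}),\\
E_y&=\sigma_y+2R\sum_{j\in Z_k^0}\bar\sigma_j-G'+O(mR).
\end{aligned}$$

For $j\in Z_k^0$ we have

$$|\bar\sigma_j|\le \frac2{\bar g_j^k}+\frac{g_j^{k+1}}{\alpha_k(\bar g^k_j)^2}=O(M^{12}), \tag{10}$$

because $g_j^{k+1}$ is $O(1)$ for $j=r_k$, $O(M^{-8})$ for $j=r_{k+1}$, and $O(M^{-13})$ otherwise.

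*Step 2: the signs of the Newton equations.* In each case $t$ denotes the parameter paired with the component.

For $j=i_k$ both slacks are $O(M^{-12})$ at time $k+1$. Both multipliers are thus $M^{11}(1/t+O(\varepsilon))$, and (4) gives

$$E_j=2M^{11}\bigl(1/t-1+O(\varepsilon)\bigr).$$

For $j=r_k$ both slacks are $1+O(\varepsilon)$ at time $k+1$, and $\alpha_k(g_j^k)^2=t^2M^{-11}$. Hence

$$E_j=2M^{11}\bigl(1-1/t^2+O(\varepsilon)\bigr).$$

If $j$ is idle or $j=r_{k+1}$, then $\bar g_j^{k+1}=\alpha_kg_j^k(1/t+O(\varepsilon))$. This gives $g^k_j\sigma_j=1-1/t+O(\varepsilon)$. The other terms of $E_j$ total $O(mM^{12})$ by (10), while $g_j^k=O(M^{-13})$. Therefore

$$g_j^kE_j=1-1/t+O(\varepsilon).$$

Finally, $RmM^{12}=O(GM^{-10})$, so $E_y=\sigma_y-G(1+O(\varepsilon))$. For $k\ne2$ we have $y_{k+1}=O(y_k)$, while $Gy_2=O(M^{-5})$. From (8),

$$E_y=G\bigl(1/t-1+O(\varepsilon)\bigr)\quad(k\ne2),\qquad y_2E_y=1-1/t+O(\varepsilon)\quad(k=2).$$

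For small $\varepsilon$, every component has fixed and opposite signs on the faces $t=0.9$ and $t=1.1$.

*Step 3: the linesearch equations.* We first identify the main terms of (3).

Let $k\ge2$, and put $t=t^k_{i_k}$. Each slack of index $i_k$ takes the successive values $1+O(\varepsilon)$, $tM^{-11}(1+O(\varepsilon))$ and $O(M^{-12})$. Together the two contribute

$$M^{11}\bigl(2/t+O(\varepsilon)\bigr).$$

For $j=i_{k-1}$ put $t'=t_j^{k-1}$ and $t''=t_j^k$. Up to factors $1+O(\varepsilon)$, the inner slack of this index takes the values $t'M^{-11}$, $t''M^{-12}/\alpha_k$ and $M^{-12}$. It contributes

$$-M^{11}\bigl(\beta_k^2\,t'/(t'')^2+O(\varepsilon)\bigr).$$

For $k=1$, (S1) shows that the slack $y$ contributes $G(1/t^1_y+O(\varepsilon))$. The inner slack of each of the $\nu$ idle indices contributes

$$-RM^{22}\bigl(\beta_1^2/(t^1_j)^2+O(\varepsilon)\bigr).$$

Recall that $\nu RM^{22}=G/2$.

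The other terms are bounded, up to absolute constants, in the next table. For $k\ge2$ we use that both slacks of every index in $Z_k^0\setminus\{i_k,i_{k-1}\}$ were $O(M^{-12})$ at time $k-1$. The last row uses (5) and (9).

| slack | $k\ge2$ | $k=1$ |
|---|---|---|
| inner, idle index | $M^{10}$ (except $i_{k-1}$) | main term |
| outer, idle index | $M$ | $RM^{12}$ |
| index $r_{k+1}$ | $M^6$ | $RM^{18}$ |
| index $r_k$ | $M^8$ | $RM^{16}$ |
| index $i_k$ | main term | $RM^{11}$ |
| far | $m^2$ | $Rm$ |
| $y$ | $M^{10}$ | main term |
| all copies of $h+\omega$ together | $G\tau^2\le1$ | $G\tau=2M^{11}$ |

Each row accounts for $O(m)$ terms. Their total is $O(\varepsilon M^{11})$ for $k\ge2$, and $O(\varepsilon G)$ for $k=1$. In both cases the left-hand side of (3) is a positive multiple of

$$2/t-\gamma\beta_k^2+O(\varepsilon),\qquad\text{where } t\in[0.9,1.1],\quad \gamma\in[0.74,1.36].$$

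This is positive at $\beta_k=1$ and negative at $\beta_k=2$.

*Step 4: conclusion.* At some point of $\mathcal K$, (2) and (3) hold for all $k=1,\dots,N$. By (S4) and Lemma 2, the iterates are $z^0,\dots,z^N$.

For $k\ge1$ the component of $p$ belonging to the inner slack of index $0$ is $1/t_0^k+O(\varepsilon)>\frac12$. For $k=0$, Lemma 1 gives $f(z^0)-f(z^1)\ge\psi(y_0/y_1)>1$. Hence $\lambda(z^0,1)>\frac12$ by (F1). □

## 5. Lower Bounds for the Number of Inner Iterations

We now give two starting rules. The first uses $\chi_1$ and $\chi_2$ to make $z^0$ an exact center.

**THEOREM 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge C_0$ and $\theta\in(0,1)$ satisfy $B\ge C_0$. Then there are a problem (QP) with $n$ variables, $Q=0$ and integer data, and a value $\mu_0>0$, such that the run started at $x(\mu_0)$ has at least*

$$c_0\min\{B/\ln^{24}B,\ 2^{n/16}\}$$

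*inner iterations.*

PROOF. Let $c_1\le\frac12$ be a small constant depending only on $\varepsilon$. Let $d$ be the largest integer with

$$2^d\le c_1\min\{B/\ln^{24}B,\ 2^{n/16}\}.$$

If $C_0$ is large, then $d\ge1/\varepsilon$. Also $w:=n-8d-8\ge n/2$, so $G\ge B/8$ by (5). Condition (6) holds if $G\ge4M^{24}2^d$. Since $M\le(5/\varepsilon)\log_2B$, this is true for small $c_1$.

Obtain $z^0$ from $z^1$ by changing $y$ to $1$, keeping $u$ and $\xi$ fixed. Its paired slacks are $R+O(V)$, which gives (S1). Put

$$\chi_1=2-y+\phi_1(z-z^0),\qquad \chi_2=1+\phi_2(z-z^0),$$

where $\phi_1,\phi_2$ are linear forms in $(u,\xi)$ still to be chosen.

For each slack let $\rho(\ell)=(\partial\ell/\partial y)/\ell_0$, the derivative being taken at fixed $(u,\xi)$. It equals $1+O(1/M)$ for paired slacks. For $y,\chi_1,\chi_2,\chi_3$ it equals $1,-1,0,O(1/M)$, respectively. Let $\sum'$ omit the copies of $h+\omega$, and put

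$$S_1={\sum}'\rho(\ell),\qquad S_2={\sum}'\rho(\ell)^2 .$$

Both numbers are $2m+O(1)$. We require

$${\sum}'\frac{\nabla\ell}{\ell_0}=S_1\nabla\omega,\qquad {\sum}'\rho(\ell)\frac{\nabla\ell}{\ell_0}=S_2\nabla\omega. \tag{11}$$

The $y$-components hold by definition. The second equation contains $\phi_1$ with coefficient $-1$ and does not contain $\phi_2$, so we solve it for $\phi_1$. We then solve the first equation for $\phi_2$.

Both forms depend continuously on $z^1$, and their coefficients are $O(m/R+m\tau)=O(m/R)$. Hence $\phi_i(z^k-z^0)=O(mV/R)=O(\varepsilon)$, which gives (S3).

Next set

$$\Gamma=\kappa\Bigl(S_1+\frac w{h+\omega_0}\Bigr).$$

By (5) and $m\ge1/\varepsilon$,

$$\Gamma-w/h-G=O(\kappa)+O(\varepsilon\kappa w/h^2)=O(\varepsilon G).$$

This is (S2).

The first equation in (11) now says that $\nabla f(z^0,\kappa)=0$, so $z^0$ is the center for $\mu_0=\kappa$. It also gives $\nabla f(z^0,1)=\theta\Gamma\nabla\omega$. By the second equation, the Hessian at $z^0$ maps the unit vector in the $y$-direction to

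$$\Bigl(S_2+\frac w{(h+\omega_0)^2}\Bigr)\nabla\omega .$$

The Newton direction therefore decreases $y$ and fixes $(u,\xi)$. This is (S4).

Lemma 4 yields an LP whose run has at least $N+1\ge2^d$ inner iterations. So we may take $c_0=c_1/2$.

Finally, write this LP in standard form. Full row rank, boundedness and strict feasibility persist under small perturbations of $(A,b,c)$. The center, the Newton direction and the exact linesearch depend continuously on the data and the current point, by the implicit function theorem. Thus the finitely many strict inequalities in Lemma 4 persist as well. Choose nearby rational data and clear denominators, multiplying $\mu_0$ by the same factor as $c$. □

The second rule keeps the data explicit and adjusts the starting point instead.

**THEOREM 2.** *Let $n$ be a sufficiently large multiple of $8$, and let $\theta=1-2^{-n}$. There are an LP of the form (QP) with $n$ variables and integer data of length polynomial in $n$, a value $\mu_0>0$, and a point $x^0$ with $\lambda(x^0,\mu_0)=O(1/n)$, such that the run from $x^0$ has at least $2^{n/8}-3$ inner iterations.*

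PROOF. Take $n=8d+8$, $w=0$, $\chi_1=\chi_2=\chi_3$ and $\Gamma=(2m+3)\kappa$. Then (S2) holds, and so does (6) for large $d$. All coefficients are rational numbers of $O(n)$ bits, so the integer standard form has polynomial length.

Given $z^1$, define

$$\Psi(z)=f(z,\kappa)-\theta\sum_\ell\frac{\ell_1}{\ell(z)}.$$

The equation $\nabla\Psi(z^0)=0$ is equivalent to (2) for $k=0$ with $\alpha_0=1/(\kappa-1)$. We find a solution near $\hat z=(v^1,0,1)$.

Write $\hat\ell=\ell(\hat z)$, and use the norm $|\Delta|^2=\sum_\ell(\nabla\ell(\Delta)/\hat\ell)^2$. On the ball $|z-\hat z|\le\varepsilon$ every slack lies between $(1-\varepsilon)\hat\ell$ and $(1+\varepsilon)\hat\ell$. There $\ell_1/\ell(z)=O(1/M)$ for all slacks except the $\chi_i$. For these the ratio is $O(1)$ and $\nabla\chi_i=-\nabla y/M$. Hence on the ball

$$\nabla^2\Psi(z)[\Delta,\Delta]=\sum_\ell\Bigl(1-\frac{2\theta\ell_1}{\ell(z)}\Bigr)\frac{(\nabla\ell(\Delta))^2}{\ell(z)^2}\ge\tfrac12|\Delta|^2 .$$

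Since $e^Tu$ is constant, the gradients of the paired slacks sum to $(2m+2)R\nabla y$. Consequently

$$\nabla\Psi(\hat z)=(2m+3)\tau\nabla(a^Tu)+\sum_{\rm paired}\Bigl(\frac{\hat\ell}R-1+\frac{\theta\ell_1}{\hat\ell}\Bigr)\frac{\nabla\ell}{\hat\ell}+O(1/M)\nabla y .$$

Each form $\nabla\ell/\hat\ell$ has dual norm at most one. The coefficients in the sum have absolute values totalling $O(V/R)$. The first term has dual norm $O(m^2\tau R)$, because each $\nabla u_j$ has dual norm $O(R)$. Thus $\nabla\Psi(\hat z)$ has dual norm $O(1/M)=O(\varepsilon^2)$.

It follows that the minimizer $z^0$ of $\Psi$ on the ball is unique, interior and continuous in $z^1$. It satisfies (S1), (S3) and (S4). Moreover,

$$\nabla f(z^0,\kappa)=-\theta\sum_\ell\frac{\ell_1}{\ell_0}\,\frac{\nabla\ell}{\ell_0},$$

and the same estimates give $\lambda(z^0,\kappa)=O(1/M)=O(1/n)$. Lemma 4 gives at least $N+1=2^{n/8}-3$ inner iterations. □

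## 6. Upper Bounds for Very Large Updates

We now show that an exponential term in Theorem 1 is necessary. The reason is that $\lambda$ can be small only when the objective is close to one of at most $2^n$ values.

**LEMMA 5.** *For every problem (QP) there is a set $\mathcal V$ of at most $2^n$ real numbers such that every positive feasible $x$ with $\lambda=\lambda(x,1)\ge\frac12$ satisfies*

$$\operatorname{dist}(q(x),\mathcal V)\le K\lambda^r .$$

*If $Q=0$, one may take $r=1$ and $K=O(n^2)$. In general one may take $r=2$ and $K=O(n4^n)$.*

PROOF. The sets $\mathcal V$ below are unaffected by positive scaling of the variables, so we assume $x=e$. The Newton system says that $(e+p,e-p)$ lies in

$$\mathcal L=\{(x',s'):\ Ax'=b,\ \ c+Qx'-s'\in\operatorname{range}A^T\}.$$

For $Q=0$ let $\mathcal V$ consist of the objective values of all basic solutions, feasible or not. Choose a basis of largest absolute determinant. By Cramer's rule its tableau entries have absolute value at most one, so its basic solution $x'$ satisfies $\|x'-e\|\le n^{3/2}$. Hence

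$$|c^T(x'-e)|=|(e-p)^T(x'-e)|=O(n^2\lambda).$$

For general $Q$, the directions $(\Delta x,\Delta s)$ of $\mathcal L$ form an $n$-dimensional space on which $\Delta x^T\Delta s=\Delta x^TQ\Delta x\ge0$. This space has the standard Minty parametrization

$$\Delta x+\Delta s=v,\qquad \Delta x-\Delta s=Wv\qquad(v\in\mathbb R^n),$$

with $\|W\|\le1$.

For a diagonal matrix $\Sigma$ with diagonal entries $\pm1$, the equation $x'-s'=\Sigma(x'+s')$ prescribes, for each $j$, one of $x'_j=0$ and $s'_j=0$. Let $\mathcal V$ contain $q(x')$ for each $\Sigma$ for which this equation has a unique solution in $\mathcal L$.

The function $\det(I-\Sigma W)$ is affine in each sign, so its average over all $\Sigma$ is $1$. Choose $\Sigma$ with $|\det(\Sigma-W)|\ge1$. All singular values of $\Sigma-W$ are at most $2$, whence $\|(\Sigma-W)^{-1}\|\le2^{n-1}$.

For this $\Sigma$ the solution is unique, and its displacement from $(e+p,e-p)$ is given by

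$$v=2(\Sigma-W)^{-1}(p-\Sigma e).$$

Thus $\|\Delta x\|$ and $\|\Delta s\|$ are at most $2^n(\lambda+\sqrt n)$. Both

$$q(x')-q(e+p)=(e-p)^T\Delta x+\tfrac12\Delta x^T\Delta s$$

and

$$q(e)-q(e+p)=-(e-p)^Tp+\tfrac12p^TQp$$

are therefore $O(n4^n\lambda^2)$. □

**THEOREM 3.** *Let $B\ge2$. Every run on a problem (QP) has $O(n^24^n\sqrt B\ln B)$ inner iterations. If $Q=0$, it has $O(n^32^n\ln^2B)$ inner iterations.*

PROOF. Let $\varphi(x)=-\sum_j\ln x_j$ and $\Lambda=n\ln(16B+2)$. By Lemma 1, (F3) and $\psi(t)\ge t/2-1$, one inner iteration increases $\varphi$ by at most $\Lambda$.

Take $\mathcal V$, $r$ and $K\ge1$ from Lemma 5. Put $J=34K^{1/r}(\Lambda+1)$ and

$$\rho(t)=\min\{1,\ J\operatorname{dist}(t,\mathcal V)^{-1/r}\},\qquad \Phi(x)=\varphi(x)+\int_0^{q(x)}\rho(t)\,dt,$$

with $\rho=1$ on $\mathcal V$. We claim that each inner iteration $x\to x^+$ decreases $\Phi$ by at least $1/22$.

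Write $\Delta=f(x)-f(x^+)$ and $\delta=q(x)-q(x^+)$. Then

$$\Phi(x)-\Phi(x^+)=\Delta-\int_{q(x^+)}^{q(x)}(1-\rho(t))\,dt .$$

If $\delta\le\Delta/2$, this is at least $\Delta/2\ge1/22$.

Otherwise (F2) gives $\lambda\le12\delta$ and $\delta\ge1/22$. For $t\in[q(x^+),q(x)]$ we then have

$$\operatorname{dist}(t,\mathcal V)\le K(12\delta)^r+\delta\le K(34\delta)^r,$$

and so $\rho(t)\ge\min\{1,(\Lambda+1)/\delta\}$. If $\delta\le\Lambda+1$, then $\Phi$ decreases by exactly $\Delta$. If $\delta>\Lambda+1$, the integral term of $\Phi$ decreases by at least $\Lambda+1$, while $\varphi$ increases by at most $\Lambda$. This proves the claim.

It remains to bound the total decrease of $\Phi$. For any iterate $x$ we have $f(x,1)\le f(x^0,1)$ and, by (F1), $f(x^0,\kappa)\le f(x,\kappa)+\frac13$. Eliminating $q$ between these inequalities gives

$$\varphi(x^0)-\varphi(x)\le\frac1{3\theta}\le\sqrt n .$$

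Also $q(x^0)-q(x)\le3n\kappa=3B/\theta^2\le T:=12nB$. Bounding $\rho$ by a sum over the points of $\mathcal V$, we get

$$\Phi(x^0)-\Phi(x)\le\sqrt n+2^{n+1}\int_0^T\min\{1,Jt^{-1/r}\}\,dt .$$

For $r=1$ we have $n\le J=O(n^3\ln B)$, and the integral is $O(J\ln B)$. For $r=2$ we have $J=O(n^{3/2}2^n\ln B)$, and the integral is at most $2J\sqrt T$. Both bounds follow. □

## 7. Concluding Remarks

**7.1. The Range in Which (1) Is Sharp.** For $n\ge C_0$ and $C_0\le B\le2^{n/16}$, Theorem 1 shows that (1) can be improved by at most a factor $O(\ln^{24}B)$. This covers $\kappa=n^s$ for every fixed $s>0$ and large $n$, where the worst case is $n^{s+1}$ up to logarithms. For $B\ge2^{5n}$, Theorem 3 gives $O(B^{9/10}\ln^3B)$ for every convex QP, so (1) is no longer sharp. We have not optimized the constants $24$, $1/16$ and $5$.

**7.2. The Total Number of Iterations.** Let $L$ be the input length. Theorem 2 shows that the $O(nL)$ bound of [3] for fixed $\theta$ cannot be made uniform as $\theta\to1$, or replaced by any polynomial in $n$ and $L$ valid for all $\theta$ and all admissible starts. Our lower bounds concern a single update. We do not claim that the same cost recurs at every update.

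**7.3. Quadratic Objectives.** The continuity argument in Theorem 1 allows a small positive definite $Q$, so that theorem also holds for strictly convex QP. We do not know whether, for fixed $n$, the factor $\sqrt B$ in Theorem 3 can be replaced by a power of $\ln B$, as it can for LP.

**7.4. The Role of the Linesearch.** Along the edge path the exact linesearch selects step lengths $\alpha_k=\Theta(M^5)$. The lower bounds therefore say nothing about rules that impose $\alpha\le1$. Lemma 4 is an existence result in exact arithmetic. It gives no estimate of robustness to rounding, of the data length in Theorem 1, or of the precision needed for $x^0$ in Theorem 2.
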